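# Leveraged Learning of Random Circuits: the thermodynamic limit for free XOR gates and wide answers

Claude

*Autonomous unpublished manuscript*

Shannon showed in 1949 that small circuits are few, so most Boolean maps need large ones [1]. Such a count limits how much information a random circuit can hold. It does not say whether all of that information reaches the truth table, or how soon a reader of the table can start predicting the rest.

Chernowitz [2] measures that ability by **leverage**, the predictive entropy cleared per bit of surprisal received. He tabulates it for a circuit-size prior on at most four input bits. For the thermodynamic limit he turns to polynomial degree, whose classes are linear codes with known erasure thresholds [3]. This work obtains the limit for a prior on circuits. The circuits are drawn uniformly and their XOR gates are free. Their number of output bits tends to infinity, as slowly as we like. The curve turns out to be the same as for polynomial degree.

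The argument has three ingredients:

1. If an extra gate barely raises the entropy of an output, the learner's belief about that output is nearly closed under XOR and AND. Such beliefs are rigid.
2. This rigidity lets us exchange many narrow answers for fewer wide ones.
3. When the questions are few and the answers wide, each gate can be shown to deposit nearly all of its description in the answers, as long as there is room.

For these circuits the outcome is
$$
\text{Information received}\;\approx\;\min\{\text{capacity of the answers heard},\ \text{description length of the circuit}\}.
$$

## Summary of results

1. **Setup.** A circuit has $n$ inputs, $s$ AND gates and $m$ outputs. Every gate input and every output is the XOR of a uniformly random set of earlier wires. The circuit computes the truth $\psi$ on $Q=2^n$ questions. Its description takes about $s^2$ bits when $n,m\ll s$.

2. **The finite law.** Let $m\le\sqrt s$. For *every* fixed question set $S$,
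$$
H(\psi(S))\ \ge\ \min\{m|S|,s^2\}-Cs^2\big(m^{-1/6}+(\log s)^{-1/8}\big).
$$
For $m\to\infty$ and $s/n\to\infty$ this meets the counting bound to within $o(s^2)$. Under symmetric noise of capacity $c$, the same holds for the information received, with $cm|S|$ in place of $m|S|$ and $C$ depending on $c$.

3. **The thermodynamic limit.** Draw $R\in[0,1]$ from a CDF $F$ with $F(0)<1$, and take $s=\lceil\sqrt{RmQ}\,\rceil$. Let $m\to\infty$ with $m\le 2^{n/5}$. At an asked fraction $t$ where $F$ is continuous, the entropy per bit of a new answer and the leverage tend to
$$
\gamma(t)=1-F(t),\qquad L_F(t)=\frac{t+(1-t)F(t)}{\int_0^t(1-F(x))\,dx}.
$$
This also holds for one-bit answers, if extra input bits select which of the $m$ outputs is read.

4. **Choosing the questions.** In that limit, with $m$-bit answers, no question set fixed in advance has more leverage than a random one. The degree prior lacks this property.

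5. **Incompressibility.** Let $n\ll s\ll 2^{n/2}$. With probability tending to one, a random circuit with a *single* output has no equivalent with fewer than $(1-o(1))s$ AND gates. For $m\to\infty$, $m\le\sqrt s$, the range extends to $s\le\sqrt{mQ}$.

## 1. A thought experiment

Suppose a learner has seen several output bits of a circuit on a set $S$ of questions. Suppose his belief about the next output is uniform on a linear code $\mathcal H\subseteq\mathbb F_2^S$. Pretend that three further outputs $u,a,b$ are independent draws from this belief. One more AND gate produces $u+ab$, where products are taken question by question. Its entropy is
$$
H(u+ab)=\dim\mathcal H+H(ab\bmod\mathcal H).
$$
The gate adds entropy unless $\mathcal H$ is closed under multiplication.

> **Example 1.** Take $n=2$ and let $\mathcal H$ be the affine maps. Three answers determine the fourth, so this belief permits deduction. A product $ab$ is non-affine with probability $3/8$. One gate therefore adds $h_2(3/8)\approx0.954$ bits, and the deduction all but disappears.
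>
> Now let $\mathcal H=\mathbb F_2^T$, the maps supported on a set $T$. The gate adds nothing. But this belief never permitted deduction: the answers in $T$ are independent coins, and the others are known.

A real gate has a short description, so on average it can add little entropy. This suggests that beliefs of the first kind cannot persist. The proof must handle two things that the thought experiment assumed away: beliefs are not linear codes, and outputs are not independent.

## 2. The general case

### 2.1 The circuit and the noise

All linear algebra is over $\mathbb F_2$, and logarithms are base two. The letter $C$ denotes an absolute constant that may change between lines. A subscript $c$ permits dependence on $c$.

The initial wires are the constant $1$ and the $n$ input bits. Each gate takes two independent uniformly random sets of earlier wires, XORs each set, and appends the AND of the results as a new wire. Let $V_i$ be the span of the wires after $i$ gates. Thus $V_0$ is the space of affine maps, and
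$$
V_{i+1}=V_i+\langle ab\rangle,\qquad a,b\text{ independent and uniform in }V_i.
$$
The truth $\psi=(\psi_1,\dots,\psi_m)$ consists of $m$ independent uniform elements of $V_s$. The number of coin flips used is
$$
\mathrm{len}(s)=s^2+s(2n+1)+m(n+s+1).\tag{1}
$$
The fewest AND gates needed for a map $\phi$ is its **multiplicative complexity** $X(\phi)$. Equation (1) is the usual counting bound for this measure [4, 5].

We allow noisy answers. For each bit independently, a number $\theta\in[0,\frac12]$ is drawn from a fixed finitely supported law and shown to the learner. The bit is then flipped with probability $\theta$. The capacity is $c=1-\mathbb E\,h_2(\theta)$, and we assume $c>0$. Exact answers, erasures and the binary symmetric channel are special cases.

A tilde marks a noisy copy. Entropies of noisy bits are taken conditionally on their $\theta$'s, and conditioning on a noisy bit includes its $\theta$.

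### 2.2 The finite law

**Theorem 1.** *Let $s\ge2$ and $1\le m\le\sqrt s$. For every $n$ and every $S\subseteq\mathbb F_2^n$,*
$$
\min\{cm|S|,s^2\}-C_c\,s^2\big(m^{-1/6}+(\log s)^{-1/8}\big)\ \le\ I\big(\psi;\tilde\psi(S)\big)\ \le\ \min\{cm|S|,\mathrm{len}(s)\}.
$$

The upper bound is immediate. Chapters 3–5 prove the lower bound.

The nearest earlier results concern random reversible circuits, whose limited independence was first studied by Gowers [6]. Chen, Haah, Haferkamp, Liu, Metger and Tan [7] and Gretta, He and Pelecanos [8] obtain approximate $k$-wise independence from a number of gates linear in $k$, up to factors polynomial in $n$. It follows that such circuits cannot be compressed by more than a factor polynomial in $n$. See [9] for recent work on the unitary analogue.

Those results use different gates and a stronger notion of closeness to uniform. To our knowledge, they do not identify the leading constant of the threshold, which is what a thermodynamic limit requires.

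Sudden transitions in learning go back to the binary perceptron [10]. The general criterion of Niles-Weed and Zadik [11] requires control of the overlap between two independent draws from the prior. We have no such control for circuits and do not use it. Circuit priors have also been proposed as a basis for induction [12].

### 2.3 Entropy bookkeeping

Fix $S$, with $|S|=\ell$. A **fresh output** at level $i$ is a uniform element of $V_i$, restricted to $S$, and independent of everything else given $V_i$. Let $Y_{k,r}$ consist of $k$ fresh outputs seen exactly and $r$ more seen through the noise. The information they carry is
$$
J_i(S;k,r)=H(Y_{k,r})-(1-c)r\ell .
$$
Theorem 1 concerns $J_s(S;0,m)$. The exact outputs are an auxiliary device. For a further fresh output $u$,
$$
\begin{aligned}
J_i(S;k+1,r)-J_i(S;k,r)&=H(u\mid Y_{k,r})\in[0,\ell],\\
J_i(S;k,r+1)-J_i(S;k,r)&=I(u;\tilde u\mid Y_{k,r})\in[0,c\ell].
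\end{aligned}\tag{2}
$$
The second increment equals $H(\tilde u\mid Y_{k,r})-(1-c)\ell$, so $J_i$ is concave in $r$. Deleting one question lowers $J_i$ by between $0$ and $k+r$.

For $k\ge1$, put $Y=Y_{k-1,r}$ and take four further fresh outputs $u,a,b,v$. Define their **dependence**, the **gain** of a gate, and a combined **defect**:
$$
\eta=I(u;a,b,v\mid Y),\qquad \Gamma=H(u+ab\mid Y)-H(u\mid Y),\qquad K=\Gamma+2\eta+1.\tag{3}
$$
Conditioning on $a,b$ shows $\Gamma\ge-\eta$, so $K\ge\eta+1$.

Since $\eta=H(u\mid Y_{k-1,r})-H(u\mid Y_{k+2,r})$, the dependence telescopes, as in the pinning lemma [13]:
$$
\frac1w\sum_{k=w}^{2w-1}\eta\ \le\ \frac{3\ell}{w}.\tag{4}
$$

**Lemma 2.** *With $\Gamma$ evaluated at level $i$,*
$$
J_{i+1}(S;k,r)-J_i(S;k,r)\ \ge\ \Gamma-2^{1-k}\ell .
$$

*Proof.* A fresh output at level $i+1$ has the form $f+\epsilon\,ab$. Here $f$ is fresh at level $i$, $\epsilon$ is a fair bit, and $ab$ is the new gate. Condition on all the $\epsilon$'s, which can only lower the entropy.

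With probability $1-2^{-k}$, some exact output has $\epsilon=1$. Call it $u+ab$, and add it to every other output with $\epsilon=1$. This operation is invertible and commutes with the noise. The other outputs become $f+\epsilon u$, and together with $u$ these are again fresh at level $i$. The data now have the law of $(Y_{k-1,r},u+ab)$, whose entropy is $H(Y_{k,r})+\Gamma$.

In the remaining case, condition on $ab$. The entropy is at least $H(Y_{k,r})-\ell\ge H(Y_{k,r})+\Gamma-2\ell$. ∎

## 3. Gates that add little

The operation $u+ab$ is a standard source of entropy growth in fields [14], and Tao studied sum-product growth in general rings [15]. Abbe, Sandon, Shashkov and Viazovska used the polynomial Freiman–Ruzsa theorem to polarize entropies in Reed–Muller codes [16]. We combine these ideas in the ring $\mathbb F_2^S$, with losses independent of $|S|$.

### 3.1 Four external results

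The Ruzsa distance is $d[X_1;X_2]=H(X_1'+X_2')-\frac12H(X_1)-\frac12H(X_2)$, where the primes denote independent copies. Write $U_{\mathcal H}$ for a uniform element of a subspace $\mathcal H$.

- **Freiman–Ruzsa** [17, Theorem 1.8]. For random vectors $X_1,X_2$ in $\mathbb F_2^S$, some subspace $\mathcal H$ satisfies $d[X_1;U_{\mathcal H}]\le11\,d[X_1;X_2]$.

- **Balog–Szemerédi–Gowers** [17, Lemma A.2]. For jointly distributed $X_1,X_2$ with sum $Z$,
$$
\mathbb E_z\,d\big[(X_1\mid Z=z);(X_2\mid Z=z)\big]\le3I(X_1;X_2)+2H(Z)-H(X_1)-H(X_2).
$$

- **Slice rank** [18, Theorem 1.2], following [19, 20]. Let $f$ be a trilinear form over $\mathbb F_2$, with $f(h,h',\cdot)\equiv0$ for at least a $2^{-x}$ fraction of pairs $(h,h')$. Then $f$ is a sum of at most $5x+4\log(x+1)+29$ terms, each a linear form in one argument times a bilinear form in the other two.

- **Kneser's theorem for codes** [21, Theorem 3.3 and Lemma 2.10]. Let $\mathcal H_1\ne0$ be a subspace, and let $\mathcal H_2$ be the span of its pairwise products. Then $\mathcal H_2$ is a direct sum of at least $2\dim\mathcal H_1-\dim\mathcal H_2$ nonzero subspaces with disjoint supports. (Apply the cited results on the support of $\mathcal H_1$.)

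### 3.2 Codes that are nearly rings

We use the metric $\operatorname{dist}(\mathcal H,\mathcal H')=\dim(\mathcal H+\mathcal H')-\dim(\mathcal H\cap\mathcal H')$.

**Lemma 3.** *Suppose $hh'\in\mathcal H$ for at least a $2^{-x}$ fraction of pairs $h,h'\in\mathcal H$. Then $\operatorname{dist}(\mathcal H,\mathcal A)\le C(x+1)$ for some space $\mathcal A$ spanned by indicators of disjoint nonempty sets.*

*Proof.* Apply the slice rank bound to $\langle\lambda,hh'\rangle$ on $\mathcal H\times\mathcal H\times\mathcal H^\perp$, obtaining $\sigma\le C(x+1)$ terms. Intersect the kernels of their linear factors. This gives $\mathcal H_1\subseteq\mathcal H$ and $\Lambda\subseteq\mathcal H^\perp$, each of codimension at most $\sigma$, such that the form vanishes on $\mathcal H_1\times\mathcal H_1\times\Lambda$. If $\mathcal H_1=0$, take $\mathcal A=0$.

Otherwise let $\mathcal H_2$ be the span of the products from $\mathcal H_1$. As $h^2=h$, we have $\mathcal H_1\subseteq\mathcal H_2\subseteq\Lambda^\perp$. Hence $\dim\mathcal H_2\le\dim\mathcal H_1+2\sigma$.

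Kneser's theorem splits $\mathcal H_2$ into $g\ge\dim\mathcal H_2-4\sigma$ pieces. At least $2g-\dim\mathcal H_2\ge\dim\mathcal H_2-8\sigma$ of them are one-dimensional, and each of those is spanned by an indicator. Let $\mathcal A$ be their sum. Then $\operatorname{dist}(\mathcal H,\mathcal A)\le\sigma+2\sigma+8\sigma$. ∎

### 3.3 Beliefs that are nearly rings

Keep the notation of (3), and put $Y'=(Y,v)$, which has the law of $Y_{k,r}$. A small defect forces the belief about $u$ to resemble the second belief in Example 1.

**Proposition 4.** *There is a set $T\subseteq S$, determined by $Y'$, such that*
$$
H(u_{S\setminus T}\mid Y')\le CK,\qquad H(u\mid Y')\ge\mathbb E|T|-CK .
$$

*Proof.* **Addition.** Given $Y$, the pair $(u,u+v)$ has the law of $(u,v)$, and its sum is $v$. Apply Balog–Szemerédi–Gowers to this pair, and then Freiman–Ruzsa for each value $y'$ of $Y'$. We obtain subspaces $\mathcal H=\mathcal H(y')$ with
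$$
\mathbb E_{y'}\,d\big[(u\mid y');U_{\mathcal H}\big]\le33\eta .
$$
Let $\pi$ be reduction modulo $\mathcal H$, and put
$$
\alpha=H(\pi u\mid y'),\qquad \beta=\dim\mathcal H-H(u\mid\pi u,y').
$$
Both are nonnegative, and the Ruzsa distance above equals $(\alpha+\beta)/2$. Their averages therefore satisfy $\bar\alpha+\bar\beta\le66\eta$. Note that $a$ and $b$ each have the same law as $u$, given $Y'$.

**Multiplication.** Split $u+ab$ into its coset and its position in the coset:
$$
\begin{aligned}
H(u+ab\mid Y')&\ge H(\pi(u+ab)\mid Y')+H(u\mid\pi u,a,b,Y')\\
&\ge\big[H(\pi(ab)\mid Y')-\bar\alpha\big]+\big[H(u\mid Y)-\eta-\bar\alpha\big].
\end{aligned}
$$
The left side is at most $H(u\mid Y)+\Gamma$. Thus $H(\pi(ab)\mid Y')\le\Gamma+\eta+2\bar\alpha$.

Let $\rho(a)=\dim(\mathcal H+a\mathcal H)-\dim\mathcal H$, the rank of the map $h\mapsto\pi(ah)$ on $\mathcal H$. Given $Y'$, $a$, $\pi b$ and $\pi(ab)$, the vector $b$ lies in a coset of the kernel of that map. Hence
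$$
\mathbb E\dim\mathcal H-\bar\beta-\eta\ \le\ H(b\mid\pi b,a,Y')\ \le\ H(\pi(ab)\mid Y')+\mathbb E\dim\mathcal H-\mathbb E\rho(a).
$$
The first inequality uses $I(b;a\mid Y')\le\eta$. We conclude that $\mathbb E\rho(a)\le CK$.

**Cells.** Fix $y'$, and let $\rho_0=\mathbb E[\rho(a)\mid y']$. Draw $a$ from its conditional law, and draw $a'$ independently from that law conditioned on the coset $\pi a$. Then $h=a+a'$ lies in $\mathcal H$ and has entropy at least $\dim\mathcal H-\beta$. Rank is subadditive, so $\mathbb E\rho(h)\le2\rho_0$.

By Jensen's inequality, the fraction of pairs in $\mathcal H$ whose product lies in $\mathcal H$ is
$$
2^{-\dim\mathcal H}\sum_{h_0\in\mathcal H}2^{-\rho(h_0)}\ \ge\ 2^{H(h)-\dim\mathcal H-\mathbb E\rho(h)}\ \ge\ 2^{-\beta-2\rho_0}.
$$
Lemma 3 supplies disjoint sets, which we call cells, whose indicators span a space $\mathcal A$ with $\delta:=\operatorname{dist}(\mathcal H,\mathcal A)\le C(\rho_0+\beta+1)$.

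**Singletons.** The number of cells on which $a$ is non-constant equals $\dim(\mathcal A+a\mathcal A)-\dim\mathcal A$. This is at most $\rho(a)+3\delta$.

The space $V_i$ contains the input bits. Therefore $a$ separates any two given questions with probability $\frac12$, even given $y'$. It follows that at most $2(\rho_0+3\delta)$ cells have more than one element.

Let $T$ be the union of the singleton cells. Then $\delta':=\operatorname{dist}(\mathcal H,\mathbb F_2^T)\le7\delta+2\rho_0$, and
$$
H(u_{S\setminus T}\mid y')\le\alpha+\delta',\qquad H(u\mid y')\ge\dim\mathcal H-\beta\ge|T|-\delta'-\beta .
$$
Average over $y'$. ∎

We use this to show that a random batch of questions carries its proportional share of the information.

**Corollary 5.** *Let $B$ be a uniformly random subset of $S$ of size $p\ell$, and let $A=S\setminus B$. For $k\ge1$,*
$$
J_i(S;k,r)-\mathbb E_B\,J_i(A;k,r)\ \ge\ pr\big[J_i(S;k,r+1)-J_i(S;k,r)\big]-CrK .
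$$

*Proof.* The noise is memoryless, so Proposition 4 gives $I(u;\tilde u\mid Y')\le c\,\mathbb E|T|+CK$.

Fix $B$ and let $B'=B\cap T$. Independent additive noise cannot lower entropy, so
$$
\begin{aligned}
I(u_B;\tilde u_B\mid u_A,Y')&\ge I(u_{B'};\tilde u_{B'}\mid u_{S\setminus B'},Y')\\
&\ge H(u\mid Y')-H(u_{S\setminus B'}\mid Y')-(1-c)\,\mathbb E|B'|\\
&\ge c\,\mathbb E|B'|-CK .
\end{aligned}
$$
The last line uses $H(u_{S\setminus B'}\mid Y')\le\mathbb E|T\setminus B|+CK$. Averaging over $B$ yields
$$
\mathbb E_B\,I(u_B;\tilde u_B\mid u_A,Y')\ge p\,I(u;\tilde u\mid Y')-CK.\tag{5}
$$

The difference $J_i(S;k,r)-J_i(A;k,r)$ is the entropy of the data on $B$ given the data on $A$, minus $(1-c)r|B|$. Expand that entropy by the chain rule and discard the terms of the exact outputs.

In each of the $r$ noisy terms, condition further on all the other outputs, on one extra noisy output, and on the present output's exact values on $A$. After subtracting $(1-c)|B|$, the term is then $I(u_B;\tilde u_B\mid u_A,Y_{k,r})$. Apply (5) and (2). ∎

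## 4. Few questions, wide answers

In this chapter $s$ is sufficiently large in terms of $c$. Put $\kappa=\sqrt{\log s}$. Fix a pool $P$ of questions and an integer $\ell$ with
$$
s^{5/4}\le|P|\le s^3,\qquad \kappa s/2\le\ell\le\kappa s.\tag{6}
$$
The set $S$ is a uniformly random $\ell$-subset of $P$.

### 4.1 A new gate has nearly optimal bias

For $\lambda\in\mathbb F_2^P$, let $\operatorname{rk}_i(\lambda)$ be the rank of the bilinear form $(a,b)\mapsto\langle\lambda,ab\rangle$ on $V_i$. Then
$$
\mathbb E_{a,b\in V_i}(-1)^{\langle\lambda,ab\rangle}=2^{-\operatorname{rk}_i(\lambda)}.\tag{7}
$$

**Lemma 6.** *With probability at least $1-1/s$, we have $\dim V_i|_Z\ge i-3s^{2/3}$ for all $i\le s$ and all $Z\subseteq P$ with $|Z|\ge2s$.*

*Proof.* Put $d=\lceil\sqrt s\,\rceil$ and $i_0=\lceil s^{2/3}\rceil$. Call a nonzero $\lambda$ *light* if its weight is at most $4d$. We first exclude light vectors orthogonal to $V_{i_0}$.

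The *order* of $\lambda$ is the least $\omega\ge1$ such that $\langle\lambda,g_1\cdots g_\omega\rangle=1$ for some $g_1,\dots,g_\omega\in V_i$. It never increases with $i$. For a light vector it starts at most $4d$, since affine maps can isolate one point of the support.

If $\omega\ge2$, the form $\langle\lambda,ab\,g_3\cdots g_\omega\rangle$ is nonzero. The next gate therefore lowers the order with probability at least $\frac14$. Consequently
$$
\Pr[\lambda\perp V_{i_0}]\le\Pr[\operatorname{Bin}(i_0,\tfrac14)<4d]\le e^{-i_0/32}.
$$
There are only $2^{O(\sqrt s\log s)}$ light vectors. With probability at least $1-1/(2s)$, none is orthogonal to $V_{i_0}$. Condition on such a $V_{i_0}$.

Fix $Z$ of size $2s$, and suppose $i\ge i_0$ and $\dim V_i|_Z\le s$. Delete points from $Z$ until the space $\Lambda$ of vectors supported on the remainder and orthogonal to $V_i$ has dimension exactly $d$.

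For nonzero $\lambda\in\Lambda$, the restriction of $V_i$ to $\operatorname{supp}\lambda$ has codimension at most $d$. The form is the standard inner product on that support, so $\operatorname{rk}_i(\lambda)\ge|\operatorname{supp}\lambda|-2d>2d$. Averaging (7) over $\Lambda$ gives $\Pr[ab\perp\Lambda]\le2^{1-d}$.

Thus the next gate fails to raise $\dim V_i|_Z$ with probability at most $2^{1-d}$. The chance of $s^{2/3}$ or more such failures is at most $2^s2^{(1-d)s^{2/3}}$. A union bound over the $2^{O(s\log s)}$ choices of $Z$ completes the proof. ∎

**Lemma 7.** *There is $\Delta=O(s/\kappa)$ with the following property. With probability at least $1-2/s$ over the circuit and $S$, we have $\operatorname{rk}_i(\lambda)\ge i-\Delta$ for all $i\le s$ and all $\lambda\in\mathbb F_2^S$ of weight at least $2s$.*

*Proof.* Fix a circuit satisfying Lemma 6, and sample the points of $S$ in order. Fix $i$ and a set of at least $2s$ positions in the sample, to be the support of $\lambda$. Put
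$$
\tau=i-\lceil3s^{2/3}\rceil,\qquad \Delta_1=\lceil50\ell/\log s\rceil .
$$

Build the bilinear form one point at a time. The point $q$ adds the term $a(q)b(q)$, which changes the rank by at most one. The rank rises by one unless $q$ is a common zero of the current radical.

Call a step *bad* if it starts at rank below $\tau$ and $q$ is such a zero. On the set of common zeros, $V_i$ has dimension at most the current rank. When that rank is below $\tau$, Lemma 6 shows that there are fewer than $2s$ common zeros. Each step is therefore bad with conditional probability at most $2s/(|P|-\ell)\le s^{-1/5}$.

Suppose the final rank is below $\tau-\Delta_1$. Take the longest final run of steps that all start below $\tau$. Say it has $L$ steps, of which $L'$ are bad. The rank changes by at least $L-2L'$ during the run.

- If the run is the whole sequence, then $L\ge2s\ge\Delta_1$ and $L-2L'<s$.
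- Otherwise it starts at rank $\tau-1$, and $2L'\ge L+\Delta_1$.

In both cases $L\ge\Delta_1$ and $L'\ge L/4$. The probability of this is at most
$$
\sum_{L\ge\Delta_1}2^Ls^{-L/20}\le2s^{-\Delta_1/25}\le2^{1-2\ell}.
$$
Sum over the at most $2^\ell$ supports and the $s+1$ levels, and take $\Delta=\lceil3s^{2/3}\rceil+\Delta_1$. ∎

### 4.2 From bias to entropy

The next lemma adapts Avez's inequality between entropy and spectral radius [22]; see [23] for its use on finite graphs. We allow the step to depend on the starting point, and we allow some exceptional frequencies.

**Lemma 8.** *Let $u,z$ be jointly distributed in $\mathbb F_2^\ell$, and let $x\ge0$. Suppose $|\mathbb E(-1)^{\langle\lambda,z\rangle}|\le2^{-x}$ outside a nonempty set $\Lambda_0$ of frequencies. Let $D\ge2x+\log|\Lambda_0|$. Write $\mu$ for the law of $u$, and put $\sigma=\Pr[\mu(u)<2^{D-\ell}]$. Then*
$$
\begin{aligned}
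H(u+z)-H(u)&\ge2x(1-\sigma)-2I(u;z)-4,\\
I(u;\tilde u)&\ge\sigma(c\ell-D)-1 .
\end{aligned}
$$

*Proof.* Let $\nu$ and $\mu'$ be the laws of $z$ and $u+z$. The set $\Omega=\{\mu\ge2^{D-\ell}\}$ has at most $2^{\ell-D}$ elements. Every unitary Fourier coefficient of $\mathbf 1_\Omega\sqrt\mu$ is thus at most $2^{-D/2}$ in absolute value. By Parseval and Cauchy–Schwarz,
$$
\big\langle\mathbf 1_\Omega\sqrt\mu,\ \nu*\sqrt{\mu'}\big\rangle\le2^{-x}+2^{-D/2}|\Lambda_0|^{1/2}\le2^{1-x}.
$$
Also $\langle\sqrt\mu,\nu*\sqrt{\mu'}\rangle\le1$. Hence the function
$$
\varphi(u,z)=2^{x\mathbf 1_\Omega(u)}\sqrt{\mu'(u+z)/\mu(u)}
$$
has mean at most $3$ under $\mu\times\nu$. The variational inequality for relative entropy bounds the mean of $\log\varphi$ under the true joint law:
$$
x(1-\sigma)+\tfrac12\big(H(u)-H(u+z)\big)\le I(u;z)+\log3 .
$$
This gives the first claim.

Given $u\notin\Omega$, the entropy of $u$ is at least $\ell-D+\log\sigma$, and so is that of $\tilde u$. Given $u\in\Omega$, the entropy of $\tilde u$ is at least $(1-c)\ell$. Average the two cases and subtract $(1-c)\ell$ to get the second claim. ∎

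So the ledger can always be advanced, either by one more gate or by one more output.

### 4.3 The law on few questions

For any size $\ell\le|P|$, write $\bar J_i(\ell,w,r)$ for the average of $J_i(S;k,r)$ over all $\ell$-subsets $S\subseteq P$ and all $k$ with $w\le k<2w$.

**Proposition 9.** *Assume (6), $w\ge\sqrt s$, $i\le s$ and $cr\ell\le s^2$. Then*
$$
\bar J_i(\ell,w,r)\ge\min\{i^2,cr\ell\}-C_c\,s^2\kappa^{-1/2}.
$$

*Proof.* Let $\Lambda_0$ be the vectors in $\mathbb F_2^S$ of weight below $2s$. Put
$$
x_i=\max\{i-\Delta,0\},\qquad D=2s+\log|\Lambda_0|=O(s\log\kappa),\qquad y=c\ell-D\ge c\ell/2 .
$$
For fixed $S$, let $\chi$ indicate that the conclusion of Lemma 7 holds at level $i$. Apply Lemma 8 to $u$ and $z=ab$, conditionally on $(Y_{k-1,r},\chi)$. By (7), we may take $x=x_i$ when $\chi=1$. We take $x=0$ otherwise.

Let $\sigma$ now denote the average over this conditioning. Since $\chi$ has at most one bit of entropy,
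$$
\begin{aligned}
\Gamma&\ge2x_i(1-\sigma)-2s\Pr[\chi=0]-2\eta-7,\\
I(u;\tilde u\mid Y_{k,r})&\ge y\sigma-\eta-1 .
\end{aligned}
$$
In the second line, $\eta$ pays for the one additional exact output.

Average over $S$ and $k$, using (2), (4) and Lemmas 2 and 7. Suppressing $\ell$ and $w$, we obtain numbers $\sigma_{i,r}\in[0,1]$ and an error $\varepsilon=O(\kappa\sqrt s)$ such that, for all $r\ge0$,
$$
\begin{aligned}
\bar J_{i+1}(r)-\bar J_i(r)&\ge2x_i(1-\sigma_{i,r})-\varepsilon,\\
\bar J_i(r+1)-\bar J_i(r)&\ge y\,\sigma_{i,r}-\varepsilon .
\end{aligned}
$$

To eliminate the unknown $\sigma$'s, follow a random path from $(0,0)$ until it reaches level $i$. At $(i',r')$, raise the level with probability $y/(y+2x_{i'})$, and otherwise raise $r'$. The expected increment of $\bar J$ is at least $2x_{i'}y/(y+2x_{i'})-\varepsilon$, whatever $\sigma_{i',r'}$ is.

The path takes $1+2x_{i'}/y$ steps at level $i'$ on average. Put $\Sigma=\sum_{i'<i}2x_{i'}$. The mean final value of $r'$ is $\bar r=\Sigma/y$, the mean number of steps is $O_c(s)$, and the mean final value of $\bar J$ is at least $\Sigma-O_c(s\varepsilon)$.

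Interpolate $\bar J_i$ linearly in $r$. It is nonnegative, nondecreasing and concave. Jensen's inequality gives $\bar J_i(\bar r)\ge\Sigma-O_c(s\varepsilon)$, and hence
$$
\bar J_i(r)\ge\min\{\Sigma,ry\}-O_c(s\varepsilon).
$$
Finally $\Sigma\ge i^2-O(s^2/\kappa)$, and $rD=O_c(s^2\log\kappa/\kappa)$ in the stated range of $r$. ∎

## 5. Trading questions for width

We now connect narrow answers to wide ones, keeping the total number $N$ of answer bits fixed. One more average smooths the exchange:
$$
\Phi_i(\ell,w,W)=\frac1W\sum_{r=0}^{W-1}\bar J_i(\ell,w,r).
$$

### 5.1 One trade

**Lemma 10.** *Let $\ell\le|P|$ and $\ell'=(1-p)\ell$ be integers. Put $W=\lfloor N/\ell\rfloor$ and $W'=\lfloor N/\ell'\rfloor$. Suppose $W^{-1/2}\le p\le\frac12$, $1\le w\le\min\{W,\ell\}$ and $w'\ge w$. There are absolute constants $C_1,C_2\ge1$ such that*
$$
\Phi_i(\ell',w',W')-\Phi_i(\ell,w,W)\le C_1W\big[\Phi_{i+1}(\ell,w,W)-\Phi_i(\ell,w,W)\big]+\varepsilon,
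$$
*where $\varepsilon=C_2N(p^2+1/w)+2(w'-w)\ell'$.*

*Proof.* Abbreviate
$$
\Phi=\Phi_i(\ell,w,W),\qquad \Phi^\circ=\Phi_i(\ell',w,W),\qquad \Phi'=\Phi_i(\ell',w,W').
$$
Put $\Theta=\bar J_i(\ell,w,W)-\Phi$, which lies in $[0,N]$ by (2). Let $\bar K$ be the mean of $K$ under the averaging that defines $\Phi$.

First delete the questions. Average Corollary 5 and sum by parts in $r$:
$$
\Phi-\Phi^\circ\ge p(\Theta-\ell)-CW\bar K.\tag{8}
$$

Next add the outputs. Put $p'=1-W/W'$, so that $p'\le p+1/W\le p+p^2$. Monotonicity in $r$ gives
$$
\Phi'-\Phi^\circ\le p'\big[\bar J_i(\ell',w,W')-\Phi^\circ\big].
$$
The elementary bounds of Section 2.3 give $\bar J_i(\ell',w,W')\le\bar J_i(\ell,w,W)+p'N$ and $\Phi^\circ\ge\Phi-3pN$. Therefore
$$
\Phi'-\Phi^\circ\le p\Theta+Cp^2N.\tag{9}
$$
The terms $p\Theta$ in (8) and (9) cancel. As $p\ell\le p^2N$, we are left with $\Phi'-\Phi\le C_1W\bar K+Cp^2N$.

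Lemma 2 and (4) bound the defect:
$$
\bar K\le\Phi_{i+1}(\ell,w,W)-\Phi+8\ell/w .
$$

It remains to change $w$ to $w'$. Couple the two windows by $k=\lfloor w\xi\rfloor$ and $k'=\lfloor w'\xi\rfloor$, with $\xi$ uniform on $[1,2)$. Then $0\le k'-k\le2(w'-w)$. By (2), the change costs at most $2(w'-w)\ell'$. ∎

### 5.2 Proof of Theorem 1

By enlarging $C_c$, we may assume that $s$ is large and $m\ge64$. Delete questions, if necessary, until $cm|S|\le s^2$. This cannot raise the information, and it changes $\min\{cm|S|,s^2\}$ by at most $m$.

Call the remaining set $P$, and put $\ell_0=|P|$ and $N=m\ell_0$. If $N<s^2(\log s)^{-1/8}$, there is nothing to prove. Otherwise $s^{5/4}\le|P|\le s^3$, because $m\le\sqrt s$.

**The schedule.** Define
$$
W_j=\lfloor N/\ell_j\rfloor,\qquad w_j=\lceil W_j^{2/3}\rceil,\qquad \hat p_j=\max\{W_j^{-1/3},(W_j/s)^{1/2}\},\qquad \ell_{j+1}=\ell_j-\lceil\hat p_j\ell_j\rceil .
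$$
Stop at the first index $j_*$ with $\ell_{j_*}\le\kappa s$. Before that index, $m\le W_j\le s/(c\kappa)$, so $\hat p_j\le\frac14$. The fraction actually deleted lies between $\hat p_j$ and $2\hat p_j$.

Lemma 10 thus applies at every step, with an error that we call $\varepsilon_j$. At the end, $\ell_{j_*}\ge\kappa s/2$ and $w_{j_*}\ge\sqrt s$, so Proposition 9 applies there.

**The total error.** Group the indices $j<j_*$ by the range $2^g\le W_j<2^{g+1}$, and put $p(g)=\max\{2^{-g/3},(2^g/s)^{1/2}\}$. Each step multiplies $N/\ell_j$ by at least $1+\hat p_j$, so a group has $O(1/p(g))$ members. Within it,
$$
\sum\varepsilon_j\le CN\Big(p(g)+\frac{2^{-2g/3}}{p(g)}+2^{-g/3}\Big)\le CNp(g),\qquad \sum W_j\le C\sqrt{2^gs}.
$$
The values $2^g$ lie between $m/2$ and $s/(c\kappa)$. Put $\delta=m^{-1/3}+\kappa^{-1/2}$. Summing the geometric series gives
$$
\sum_{j<j_*}(\varepsilon_j+2C_1sW_j)=O_c(\delta s^2).\tag{10}
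$$

**The induction.** Write $\Phi_i^j=\Phi_i(\ell_j,w_j,W_j)$ and $\zeta_j=1/(C_1W_j)\le1$. Lemma 10 reads
$$
\Phi_{i+1}^j\ge(1-\zeta_j)\Phi_i^j+\zeta_j\big(\Phi_i^{j+1}-\varepsilon_j\big).\tag{11}
$$
We claim that, for a suitable $\varepsilon_*=O_c(\delta s^2)$ and all $i\le s$, $j\le j_*$,
$$
\Phi_i^j\ \ge\ \frac{cN}2-\varepsilon_*-2s(s-i)-\sum_{j\le j'<j_*}\Big(\varepsilon_{j'}+\frac{2s}{\zeta_{j'}}\Big).\tag{12}
$$
For $j=j_*$, average Proposition 9 over $r<W_{j_*}$, using $\min\{i^2,x\}\ge x-2s(s-i)$ for $x\le s^2$. For $i=0$, the right side is negative. Inserting (12) at level $i$ into (11) raises the bound by exactly $2s$, which is (12) at level $i+1$.

This proves the claim. By (10), $\Phi_s^0\ge cN/2-O_c(\delta s^2)$.

**Removing the averages.** The exact outputs contribute at most $2w_0\ell_0=O(Nm^{-1/3})$ to $\Phi_s^0$. Hence the deficit $f(r)=cr\ell_0-J_s(P;0,r)$ satisfies
$$
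\frac1m\sum_{r<m}f(r)=O_c(\delta s^2).
$$
By (2), $f(0)=0$ and the increments of $f$ lie in $[0,\ell_0]$. Therefore
$$
f(m)^2\le\sum_{r<m}\ell_0\big(2f(r)+\ell_0\big)=O_c(\delta s^4).
$$
Since $\sqrt\delta\le m^{-1/6}+(\log s)^{-1/8}$, the theorem follows. ∎

## 6. The thermodynamic limit

Let $G_\ell$ be the mean of $H(\psi(S))$ over all sets of $\ell$ questions. The sequence is concave. The aggregate leverage under a random question order is [2]
$$
\mathcal L_\ell=\frac{QG_1-(Q-\ell)(G_{\ell+1}-G_\ell)}{G_\ell}.\tag{13}
$$
For a fixed set $S$, the corresponding ratio is $\mathcal L(S)=\sum_qI(\psi(q);\psi(S))/H(\psi(S))$.

We borrow the sampling rule of [2], with circuit size in place of degree. Fix a CDF $F$ on $[0,1]$ with $F(0)<1$.

1. Draw $R$ from $F$.
2. Set $s=\lceil\sqrt{RmQ}\,\rceil$.
3. Draw a uniform circuit with $s$ AND gates and $m$ outputs.

The learner is not told $s$.

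When $m$ is a power of two, we also consider the **addressed map** $\psi^\flat(q,j)=\psi_j(q)$. It has $mQ$ questions with one-bit answers, and it costs at most $m-1$ extra AND gates. Put
$$
g(t)=\mathbb E\min\{t,R\}=\int_0^t(1-F(x))\,dx,\qquad L_F(t)=\frac{t+(1-t)F(t)}{g(t)}.
$$

**Theorem 11.** *Let $n\to\infty$ and $m\to\infty$ with $m\le2^{n/5}$. Let $t\in(0,1)$ be a continuity point of $F$, and put $\ell=\lfloor tQ\rfloor$.*

*(a) Under a random question order,*
$$
\frac{G_\ell}{mQ}\to g(t),\qquad \frac{G_{\ell+1}-G_\ell}{m}\to1-F(t),\qquad \mathcal L_\ell\to L_F(t).
$$

*(b) If $m$ is a power of two, the same three limits hold for the addressed map, with $mQ$ as the number of questions and $1$ as the answer width.*

*(c) In either setting, with noise of capacity $c$, the information received from a random $t$-fraction of the questions is $(g(ct)+o(1))\,mQ$.*

*(d) With exact $m$-bit answers, any deterministic sets $S_n$ of size $\ell$ satisfy $\limsup\mathcal L(S_n)\le L_F(t)$.*

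*Proof.* Fix a value of $R$. Theorem 1 and (1) give, conditionally on this value,
$$
\sup_S\left|\frac{I(\psi;\tilde\psi(S))}{mQ}-\min\Big\{\frac{c|S|}Q,R\Big\}\right|\to0.\tag{14}
$$
For $R>0$, the condition $m\le\sqrt s$ holds eventually. For $R=0$, the counting bound suffices.

The left side of (14) is bounded, so we may average over $R$. Hiding $s$ changes the information by at most $H(s)=O(n)$. This gives the first limit in (a), and (c) for $m$-bit answers.

The slopes of convergent concave functions converge wherever the limit is differentiable. This gives the second limit in (a). The constant wire makes each single answer exactly uniform, so $G_1=m$. Equation (13) now gives the third.

For the addressed map, reveal each bit of the table independently with probability $t$. This is an erasure channel of capacity $t$. Followed by the noise, it is a channel of capacity $ct$. Apply (14) to this channel with $S=\mathbb F_2^n$.

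One question changes the information by at most one bit. Replacing the binomial number of questions by $\lfloor tmQ\rfloor$ therefore costs $O(\sqrt{mQ})$. This finishes (c), and (b) follows as (a) did.

For (d), condition on a value $R>t$. Split the complement of $S_n$ into boundedly many groups $B$, each of size at most $(R-t)Q$. By (14), each has $H(\psi(B)\mid\psi(S_n))=m|B|-o(mQ)$. A sum of marginal entropies is at least the joint entropy, and removing the conditioning on $R$ can only raise it. Fatou's lemma yields
$$
\liminf\frac1{mQ}\sum_qH(\psi(q)\mid\psi(S_n))\ge(1-t)(1-F(t)).
$$
The table starts with $mQ$ bits, and $H(\psi(S_n))/(mQ)\to g(t)$ by (14). This proves (d). ∎

> **Example 2.** If $R$ is uniform on $[0,1]$, the circuit prior has leverage $2$ at every macroscopic time, as the degree prior does.
>
> If $R=\frac12$ always, both priors have leverage $1$ at $t=\frac14$ under random questions. A learner who chooses his questions can tell them apart. Under the degree prior he asks an information set of one half-cube. That takes $(\frac14+o(1))Q$ questions and clears half the table, for a limiting leverage of at least $2$. Under the circuit prior with $m$-bit answers, every fixed choice of that size has leverage tending to $1$.

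## 7. AND count as complexity prior

Our prior weights a map by the fraction of circuits that compute it. To deserve the name of a complexity prior, the size drawn should be the true complexity of the map. This holds to leading order.

**Theorem 12.** *Let $n\to\infty$ and $s/n\to\infty$. Suppose that either*

*(i) $m\to\infty$, $m\le\sqrt s$ and $s^2\le m2^n$; or*

*(ii) $m=1$ and $s=o(2^{n/2})$.*

*Then $H(\psi)=(1+o(1))s^2$, and $X(\psi)/s\to1$ in probability. With probability tending to one, the prior weight of $\psi$ is $2^{-(1+o(1))X(\psi)^2}$.*

*Proof.* In both cases $\mathrm{len}(s)=(1+o(1))s^2$. In case (i), the entropy claim follows from Theorem 1.

For case (ii), we recover several outputs from one. Consider the random circuit on $d\le n$ inputs, and evaluate its outputs on the whole cube. Let $h(i,r,d)$ be the entropy of $r$ fresh outputs at level $i$, and let $e(i,d)=H(u+ab)$ at that level.

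Fixing an input bit leaves a uniform circuit on $d-1$ inputs. Both quantities are therefore nondecreasing in $d$. Put $\partial(i,d)=e(i,d)-e(i,d-1)$.

Let $x$ be the last input bit and put $f=u+ab$. For $\epsilon\in\{0,1\}$, the map
$$
f_\epsilon=u+(a+x+\epsilon)b
$$
has the law of $f$, and it agrees with $f$ on the half-cube $x=\epsilon$. Hence $H(f_\epsilon\mid f)\le\partial(i,d)$. But $f_0+f_1=b$. Treating $a$ symmetrically gives
$$
H(u,a,b\mid f)\le4\,\partial(i,d).
$$

Among $r\ge1$ outputs at level $i+1$, at least one uses the last gate with probability at least $\frac12$. In that case, the elimination in Lemma 2 turns them into $f$ and $r-1$ fresh outputs at level $i$. Otherwise they are $r$ fresh outputs at level $i$. Since $h$ is nondecreasing in $r$,
$$
h(i+1,r,d)\ge\tfrac12h(i,r,d)+\tfrac12h(i,r+2,d)-4\,\partial(i,d).
$$

Let $d_0=\lceil2\log s\rceil$, so that $n-d_0\to\infty$, and put $j=\lfloor\sqrt{n-d_0}\rfloor$. Iterating $j$ times,
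$$
H(\psi)\ge h(s,1,d)\ge\mathbb E\,h\big(s-j,\,1+2\operatorname{Bin}(j,\tfrac12),\,d\big)-4\sum_{i=s-j}^{s-1}\partial(i,d).\tag{15}
$$
By (1), $e(i,d)\le2s^2$ for $i<s$ and large $n$. The $\partial$'s telescope in $d$. Some $d$ with $d_0<d\le n$ therefore makes the sum in (15) at most $2js^2/(n-d_0)=o(s^2)$.

The number of outputs in (15) is at least $\lfloor j/2\rfloor$ with probability tending to one. Since $2^d\ge s^2$ and $\lfloor j/2\rfloor\le\sqrt{s-j}$, Theorem 1 gives $h(s-j,\lfloor j/2\rfloor,d)\ge(1-o(1))s^2$. This proves the entropy claim in case (ii).

In either case, at most $2^{\mathrm{len}(k)}$ maps have complexity $k$. Thus
$$
H(\psi)\le\log(s+1)+\mathbb E\,\mathrm{len}(X(\psi))=\mathbb E\,X(\psi)^2+o(s^2).
$$
As $X(\psi)\le s$ always, $X(\psi)/s\to1$ in probability. Likewise the surprisal of $\psi$ never exceeds $\mathrm{len}(s)$ and has mean $H(\psi)$, so it is $(1+o(1))s^2$ in probability. ∎

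## 8. Discussion and Next Steps

### 8.1 A single unaddressed output

The macroscopic curve is proved only for growing $m$, or for the addressed map built from it. At fixed $m$, Theorem 1 determines the normalized received entropy to within $O(m^{-1/6})$ as $n\to\infty$, and no more closely. The loss comes from the dependence $\eta$, which we can make small only by spending outputs.

Theorem 12(ii) avoids this by discarding input bits, so it stops short of $s\asymp2^{n/2}$. We expect the same curve at $m=1$, but have not proved it.

### 8.2 Other circuit priors

The tables in [2] use and-inverter graphs, in which XOR has a cost, and they weight each map by its minimal size. Neither feature is covered here. In particular, Theorem 12 does not show that the uniform law on $\{\phi:X(\phi)\le s\}$ has the curve of a uniform circuit. Two laws can share their entropy to leading order and still have different profiles.

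### 8.3 Adaptive questions and finer resolution

Theorem 11(d) concerns plans made before any answer is heard. An adaptive plan depends on the last gate, so that gate's inputs are no longer fresh and Lemma 2 does not apply. Whether adaptivity can gain leverage before the threshold is open.

Our errors are $o(s^2)$ bits. We claim neither closeness to uniform in total variation below the threshold, nor exact recovery above it. The learner is Bayesian, with no limit on computation.

## Appendix A. Symbols

| Symbol | Meaning |
|---|---|
| $n,\ m,\ Q$ | input bits, output bits, number of questions |
| $s,\ V_i$ | number of AND gates, span of the wires after $i$ gates |
| $X(\phi)$ | fewest AND gates computing $\phi$ |
| $c,\ \tilde u$ | capacity of the noise, noisy copy of $u$ |
| $Y_{k,r},\ J_i$ | $k$ exact and $r$ noisy outputs, the information in them |
| $\eta,\ \Gamma,\ K$ | dependence, gain and defect, defined in (3) |
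| $\bar J_i,\ \Phi_i$ | $J_i$ averaged over sets and $k$, and then also over $r$ |
| $P,\ N,\ \kappa$ | question pool, its number of answer bits, $\sqrt{\log s}$ |
| $G_\ell,\ \mathcal L_\ell$ | mean block entropy, aggregate leverage |
| $R,\ F,\ t$ | rate drawn, its CDF, fraction of questions asked |

## References

1. C. E. Shannon, *The synthesis of two-terminal switching circuits*, Bell Syst. Tech. J. 28 (1949).
2. D. Chernowitz, *Leveraged Learning: entropy cleared per bit received*, arXiv:2609.08054.
3. S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu, R. Urbanke, *Reed–Muller codes achieve capacity on erasure channels*, IEEE Trans. Inf. Theory 63 (2017).
4. E. I. Nechiporuk, *On the complexity of schemes in some bases containing nontrivial elements with zero weights*, Problemy Kibernetiki 8 (1962).
5. J. Boyar, R. Peralta, D. Pochuev, *On the multiplicative complexity of Boolean functions over the basis $(\wedge,\oplus,1)$*, Theoret. Comput. Sci. 235 (2000).
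6. W. T. Gowers, *An almost $m$-wise independent random permutation of the cube*, Combin. Probab. Comput. 5 (1996).
7. C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger, X. Tan, *Incompressibility and spectral gaps of random circuits*, arXiv:2406.07478.
8. L. Gretta, W. He, A. Pelecanos, *More efficient approximate $k$-wise independent permutations from random reversible circuits via log-Sobolev inequalities*, SODA 2025.
9. T. Baer, J. Haah, *Random unitary circuits with constant spectral gap*, arXiv:2607.20919.
10. G. Györgyi, *First-order transition to perfect generalization in a neural network with binary synapses*, Phys. Rev. A 41 (1990).
11. J. Niles-Weed, I. Zadik, *It was "all" for "nothing": sharp phase transitions for noiseless discrete channels*, arXiv:2102.12422.
12. C. Wyeth, C. Sturtivant, *A circuit complexity formulation of algorithmic information theory*, arXiv:2306.14087.
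13. A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. 19 (2008).
14. B. Barak, R. Impagliazzo, A. Wigderson, *Extracting randomness using few independent sources*, SIAM J. Comput. 36 (2006).
15. T. Tao, *The sum-product phenomenon in arbitrary rings*, Contrib. Discrete Math. 4 (2009).
16. E. Abbe, C. Sandon, V. Shashkov, M. Viazovska, *Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity*, arXiv:2411.13493.
17. W. T. Gowers, B. Green, F. Manners, T. Tao, *On a conjecture of Marton*, Ann. of Math. 201 (2025).
18. A. Lampert, *Slice rank and analytic rank for trilinear forms*, arXiv:2404.19704.
19. K. Adiprasito, D. Kazhdan, T. Ziegler, *On the Schmidt and analytic ranks for trilinear forms*, arXiv:2102.03659.
20. A. Cohen, G. Moshkovitz, *Structure vs. randomness for bilinear maps*, Discrete Anal. (2022), Paper 12.
21. D. Mirandola, G. Zémor, *Critical pairs for the product Singleton bound*, IEEE Trans. Inf. Theory 61 (2015); numbering as in arXiv:1501.06419.
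22. A. Avez, *Croissance des groupes de type fini et fonctions harmoniques*, Lecture Notes in Math. 532 (1976).
23. N. Ozawa, *An entropic proof of cutoff on Ramanujan graphs*, Electron. Commun. Probab. 25 (2020).
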